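# Alpha Tests in Long Panels: The Sharp Range for False Discovery Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Giglio, Liao and Xiu (2021) control the false discovery rate for $N$ alphas observed over $T$ periods when $T\log N=o(N)$. For balanced panels whose alphas share an arbitrary unknown marginal distribution, we extend the range to $T\log N=o(N^2)$ with latent factors. If the factors are observed or the errors are uncorrelated, no upper bound on $T$ is needed. Our procedure finds every fund that an infeasible oracle finds. Matching impossibility results show that the new range is exact, including the logarithm.

## A Asymptotic Theory

This section states the model, the procedure and the results. Section B contains the proofs.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_\infty$ for the largest absolute row sum. Put $\mathbb M=I_N-1_N1_N'/N$, $L=\log N$, and $\Psi=1-\Phi$, where $\Phi$ is the standard normal distribution function. Limits are taken as $N\to\infty$ with $T=T_N$. All parameters and distributions may depend on $N$. The positive constants $c,C$ do not, and may change from line to line.

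We observe the balanced panel of excess returns
$$r_{it}=\alpha_i+\beta_i'\lambda+\beta_i'v_t+u_{it},\qquad i\le N,\ t\le T.$$
Here $v_t=f_t-\mathbb Ef_t\in\mathbb R^K$ is the factor innovation, $K$ is fixed and known, and $(\beta,\lambda)$ is deterministic. Factors need not be tradable. If some are latent, we treat all of them as latent.

We test $\mathbb H_0^i:\alpha_i\le0$ at level $\tau\in(0,1)$. For a rejection set $\mathcal R$,
$$\mathrm{FDP}=\frac{|\{i\in\mathcal R:\alpha_i\le0\}|}{\max(|\mathcal R|,1)},\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDP}.$$
"GLX" refers to the Internet Appendix of Giglio, Liao and Xiu (2021). The result we improve is GLX Theorem A.3.

### A.1 Technical Assumptions

**Assumption A.1** (Factors)**.** *We have $\max_i\|\beta_i\|+\|\lambda\|\le C$. The eigenvalues of $\Sigma_f=\mathrm{Cov}(v_t)$ and of $\beta'\mathbb M\beta/N$ lie in $[c,C]$.*

**Assumption A.2** (Dependence)**.**

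*(i) The pairs $(v_t,u_t)$ are i.i.d., $\mathbb E(u_t|v_t)=0$, and $\|\mathbb E(u_tu_t'|v_t)\|_\infty\le C$ almost surely.*

*(ii) If the factors are latent, then $\max_i\sum_{j\ne i}|\mathrm{Cov}(u_{it},u_{jt})|\le C\varrho$ for a known $\varrho=\varrho_N\in[0,1]$. If they are observed, nothing further is required and we set $\varrho=0$.*

Part (i) implies part (ii) with $\varrho=1$, which is the setting of GLX. Uncorrelated errors give $\varrho=0$.

Let $q_t=1-v_t'\Sigma_f^{-1}\lambda$ and $\sigma_i^2=\mathbb Eu_{it}^2q_t^2$. The assumptions above give $\sigma_i\le C$.

**Assumption A.3** (Moments)**.**

*(i) $\mathbb E\|v_t\|^4+\max_i\mathbb Eu_{it}^8+\mathbb E\|\beta'u_t/\sqrt N\|^4\le C$ and $\min_i\sigma_i\ge c$.*

*(ii) $L^7=o(T)$ and $\max_{i,t}|u_{it}|(1+\|v_t\|)=o_P(\sqrt T/L^3)$.*

These bounds follow from the conditions of GLX Theorem A.1. The errors may be non-Gaussian, and their variances may depend on the betas.

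**Assumption A.4** (Alphas)**.**

*(i) The vector $\alpha$ is independent of $(v_t,u_t)_{t\le T}$. Its entries have a common mean and satisfy $\mathbb E\alpha_i^2\le C$. For all measurable $g_1,\dots,g_N$,*
$$\mathrm{Var}\Big(\sum_ig_i(\alpha_i)\Big)\le C\sum_i\mathbb Eg_i(\alpha_i)^2 .$$

*(ii) The $\alpha_i$ have a common marginal distribution.*

GLX assume independent alphas, and a common mean is what centers their term $\beta'\mathbb M\alpha$. The variance bound is weaker than independence. It also covers independent fund families of bounded size, and any fixed list of alphas assigned to funds at random.

Part (ii) is an additional restriction. GLX state it in their Theorem A.7, but not in their Theorem A.3. We show below that without it their growth condition cannot be improved. The common distribution is unknown and may change with $N$. It need not have an atom at zero, a gap around zero, or a density.

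#### A.1.1 The Oracle Benchmark

Define the infeasible statistics
$$t_i^\circ=\frac{\sqrt T\alpha_i}{\sigma_i}+z_i,\qquad z_i=\frac1{\sigma_i\sqrt T}\sum_tu_{it}q_t .$$
They contain no error from estimating factors or risk premia. By GLX Proposition B.1, they are what the GLX statistics approximate when $T\log N=o(N)$.

Fix a screening level $\gamma=\gamma_N\in(0,\infty]$ with $\gamma/\sqrt L\to\infty$. Put
$$n^\circ=\max\big\{\sqrt N,\ |\{i:t_i^\circ>-\gamma\}|\big\},\qquad \mathcal R_k^\circ=\{i:t_i^\circ>-\gamma,\ \Psi(t_i^\circ)\le\tau k/n^\circ\}.$$
Let $k^\circ$ be the largest $k\ge0$ with $|\mathcal R_k^\circ|\ge k$. The oracle rejects $\mathcal R^\circ=\mathcal R^\circ_{k^\circ}$.

For $\gamma=\infty$, this is the B-H procedure of Benjamini and Hochberg (1995). For $\gamma=\sqrt L\log\log T$, it is the alpha-screening procedure of GLX, except that the denominator cannot fall below $\sqrt N$.

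#### A.1.2 Estimation and Testing Algorithms

**Algorithm A.1** (Betas and standard errors)**.**

S1. If the factors are observed, let $\widehat\beta$ contain the time-series regression slopes and set $\widehat v_t=f_t-\bar f$.

Otherwise, let $S=T^{-1}\sum_t(r_t-\bar r)(r_t-\bar r)'$ and start from $\Gamma=0$. Repeat the following $\lceil\log T\rceil+1$ times: take the $K$ leading orthonormal eigenvectors $\widehat\beta/\sqrt N$ of $S-\Gamma$, with diagonal eigenvalue matrix $ND$, and reset $\Gamma=\mathrm{diag}(S-\widehat\beta D\widehat\beta')$. Keep the last $\widehat\beta$ and set $\widehat v_t=\widehat\beta'(r_t-\bar r)/N$.

S2. Compute $\widehat\lambda=(\widehat\beta'\mathbb M\widehat\beta)^{-1}\widehat\beta'\mathbb M\bar r$, $\widehat\Sigma_f=T^{-1}\sum_t\widehat v_t\widehat v_t'$, and
$$\widehat u_{it}=r_{it}-\bar r_i-\widehat\beta_i'\widehat v_t,\qquad \widehat q_t=1-\widehat v_t'\widehat\Sigma_f^{-1}\widehat\lambda,\qquad \widehat\sigma_i^2=\frac1T\sum_t\widehat u_{it}^2\widehat q_t^2 .$$

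S3. For a candidate risk premium $\ell\in\mathbb R^K$, define
$$y_i(\ell)=\sqrt T(\bar r_i-\widehat\beta_i'\ell),\qquad t_i(\ell)=y_i(\ell)/\widehat\sigma_i .$$

The loop in S1 is the iterated principal factor method. Zhang, Cai and Wu (2022) study a version of it under the name HeteroPCA.

The usual test uses $t_i(\widehat\lambda)$. With dense alphas, $\widehat\lambda$ has an error of order $N^{-1/2}$ however large $T$ is. We instead keep every $\ell$ for which groups of funds with different betas have similar distributions of estimated alphas. Set
$$\zeta=\frac1{\sqrt L}+\frac{\varrho\sqrt{TL}}N,\qquad \Delta=\sqrt{\zeta/L},\qquad F(x)=\frac1{1+e^{-x}},$$
and, for $1\le k\le N$,
$$M_k=\min\{k^{1/12},\zeta^{-1}\},\qquad h_k=M_k\sqrt L,\qquad \eta_k=M_k^{-3/2}/L .$$

**Algorithm A.2** (Beta-balanced B-H)**.**

S1. *Form groups.* Let $b_i$ be $\widehat\beta_i$ standardized to have cross-sectional mean zero and covariance $I_K$. Let $\kappa=\max_i\|b_i\|$. Consider the $J$ points $g\in(8\sqrt K)^{-1}\mathbb Z^K$ with $\|g\|\le\kappa+1$, and put $\chi_{gi}=(1-8\|b_i-g\|)_+$. Retain $g$ if $\sum_i\chi_{gi}\ge N/(16\kappa^2J)$. For retained $g$, set $\omega_{gi}=N\chi_{gi}/\sum_j\chi_{gj}$.

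S2. *Find the balanced risk premia.* Define the smoothed counts
$$N_{g,k}(x,\ell)=\sum_i\omega_{gi}F\Big(\frac{y_i(\ell)-x}{h_k}\Big).$$
Let $\Lambda_k$ be the set of $\ell$ such that, for all $x\in\mathbb R$ and all retained $g,g'$,
$$N_{g,k}(x,\ell)\le\Theta_k\big(N_{g',k}(x,\ell)\big),\qquad \Theta_k(n)=(1+\eta_k)n+(n+k)^{4/5}.$$

S3. *Step up.* Put
$$n_k=\max\Big\{k,\ \sqrt N,\ \big|\{i:\inf_{\ell\in\Lambda_k}t_i(\ell)>-\gamma/2\}\big|\Big\},\qquad x_k=\Psi^{-1}(\tau k/n_k),$$
$$\mathcal R_k=\Big\{i:\sup_{\ell\in\Lambda_k}t_i(\ell)+\Delta\ge x_k\Big\}.$$
Take $\mathcal R_k=\emptyset$ if $k=0$ or $\Lambda_k=\emptyset$. Let $\widehat k$ be the largest $k$ with $|\mathcal R_k|\ge k$, and reject $\widehat{\mathcal R}=\mathcal R_{\widehat k}$.

Estimating a slope by comparing groups goes back to Wald (1940). Compton and Valiant (2025) compare counts to adapt to an unknown distribution in location estimation. Berger and Boos (1994) take the largest p-value over a confidence set for a nuisance parameter. Step S3 takes the *smallest*, so the main task is to show that it remains valid.

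### A.2 Main Theoretical Results

Our growth condition is
$$\varrho^2\,T\log N=o(N^2),\tag{A.1}$$
which is equivalent to $\zeta\to0$.

#### A.2.1 Expansion at the Realized Risk Premium

**Theorem A.1.** *Suppose Assumptions A.1–A.3, A.4(i) and condition (A.1) hold. With probability tending to one, $\|\widehat\beta\|_\infty\le C$ and the eigenvalues of $\widehat\beta'\mathbb M\widehat\beta/N$ lie in $[c,C]$. There are $\lambda^*$ and $\xi$ that, like $\widehat\beta$, depend only on $(v_t,u_t)_{t\le T}$ and satisfy the following.*

*(a) $y_i(\lambda^*)=\sqrt T\alpha_i+\xi_i$, with $\max_i|\xi_i-\sigma_iz_i|=O_P(\zeta/\sqrt L)$.*

*(b) $\sup_f|N^{-1}\sum_if(\widehat\beta_i)\xi_i|=O_P(\zeta/\sqrt L)$, where $f:\mathbb R^K\to[-1,1]$ ranges over 1-Lipschitz functions.*

*(c) $\|\widehat\lambda-\lambda^*\|=O_P(N^{-1/2}+\zeta/\sqrt{TL})$ and $\max_i|\widehat\sigma_i-\sigma_i|=O_P(L^{-3/2})$.*

#### A.2.2 FDR/FDP Control with Oracle Power

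**Theorem A.2.** *Suppose Assumptions A.1–A.4 and condition (A.1) hold.*

*(a) For every $\epsilon>0$ and every sequence $k_N\to\infty$,*
$$\mathbb P(\widehat k\ge k_N,\ \mathrm{FDP}>\tau+\epsilon)\to0,$$
$$\mathbb P\big(k^\circ\ge k_N,\text{ and either }\widehat k<k^\circ\text{ or }\mathcal R^\circ\not\subseteq\widehat{\mathcal R}\big)\to0.$$

*(b) If $k^\circ\to\infty$ in probability, then*
$$\mathrm{FDR}\le\tau+o(1),\qquad\mathrm{FDP}\le\tau+o_P(1),\qquad\mathbb P(\mathcal R^\circ\subseteq\widehat{\mathcal R})\to1.$$
*This applies in particular if, for some $d_N\to\infty$, the size of $\mathcal H_+=\{i:\alpha_i\ge d_N\sqrt{L/T}\}$ diverges in probability. In that case $\mathbb P(\mathcal H_+\subseteq\widehat{\mathcal R})\to1$.*

*(c) For any $k_N\to\infty$, the version that rejects nothing when $\widehat k<k_N$ satisfies both error bounds in (b), with no condition on the signals.*

*(d) If $T\log N=o(N)$, then (a)–(c) hold without Assumption A.4(ii), provided the algorithm uses $\Lambda_k=\{\widehat\lambda\}$ and replaces $\zeta$ by $\zeta+\sqrt{TL/N}$.*

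For balanced panels, this improves GLX Theorem A.3 in three ways.

1. The range grows from $T\log N=o(N)$ to $T\log N=o(N^2)$. With observed factors or uncorrelated errors, $T$ may grow arbitrarily fast.
2. The power guarantee covers every discovery of the oracle, including alphas at or below the order $\sqrt{\log N/T}$.
3. GLX Assumption A.4, which requires $|\mathcal H_+|\to\infty$, is weakened to $k^\circ\to\infty$.

The proof rests on a dichotomy. If many alphas lie near zero relative to the number of discoveries, their distribution changes quickly there, and balance determines the risk premium accurately. If few do, the risk premium may remain poorly determined, but the error affects few decisions.

Related work uses other structure on the alphas. Wang, Zhao, Hastie and Owen (2017) use sparsity or negative controls, and Lan and Du (2019) use sparsity. Yang and Du (2023) allow serial dependence, but their conditions require $T\log N=o(N)$ and $\|\alpha\|^2=o(N/(T\log N))$. Du and Wu (2020) allow dense alphas for Gaussian data, provided the nonzero ones are bounded away from zero. The guarantee of Harada (2026) allows dense signals, but assumes known loadings, a positive fraction of exact zeros, and diverging standardized signals. Theorem A.2 needs neither sparsity, nor exact zeros, nor separation.

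We do not treat the missing-data or bootstrap results of GLX. Algorithm A.2 involves a nonconvex search in $K$ dimensions, and its exponents are chosen for the proof rather than tuned for finite samples.

### A.3 Additional Theoretical Results

#### A.3.1 Sharpness of the Growth Condition

Call a procedure *oracle-efficient* on a class of models if two properties hold along every sequence in the class with $k^\circ\to\infty$ in probability. First, $\limsup\mathrm{FDR}\le\tau$. Second, it makes at least $1-o_P(1)$ times as many true discoveries as the oracle. This asks for less than Theorem A.2(b) delivers.

**Theorem A.3.** *Let $L^7=o(T)$ and $K=1$.*

*(a) If the factor is latent and $\varrho^2T\log N/N^2\not\to0$, no procedure is oracle-efficient under Assumptions A.1–A.4.*

*(b) If Assumption A.4(ii) is dropped and $T\log N/N\not\to0$, no procedure is oracle-efficient. This holds even with an observed nontradable factor, independent errors, and independent bounded alphas.*

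Theorems A.2 and A.3 together give the exact ranges.

| Alphas | Factors and errors | Range of oracle efficiency |
|---|---|---|
| Common mean | Nontradable or latent factors | $T\log N=o(N)$ |
| Common distribution | Latent factors, weakly correlated errors | $T\log N=o(N^2)$ |
| Common distribution | Observed factors, or uncorrelated errors | No upper bound on $T$ |

#### A.3.2 Failure of Two-Pass Tests in Long Panels

A sharper analysis of the usual test could not give Theorem A.2.

**Theorem A.4.** *Suppose $T\log N/N\to\infty$. There are models satisfying Assumptions A.1–A.4, with one observed factor, independent errors and i.i.d. alphas, in which $k^\circ\to\infty$ in probability but B-H applied to $t_i(\widehat\lambda)$ has $\mathrm{FDR}\to1$.*

## B Technical Proofs

Lemmas B.1–B.3 are proved in Section B.5. Whenever we use finitely many $O_P$ bounds, we restrict attention to an event of probability at least $1-\epsilon-o(1)$ on which they hold with a constant $C=C(\epsilon)$. Here $\epsilon>0$ is arbitrary. Inequalities are asserted for large $N$.

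### B.1 Proof of Theorem A.1

**Step 1. Decomposition.** Let $\Sigma_u=\mathrm{Cov}(u_t)$, let $S_v$ be the sample covariance of $v_t$, and put
$$E=\frac1T\sum_tu_t(v_t-\bar v)'S_v^{-1},\qquad B=\beta+E .$$
We have $\|\bar v\|+\|S_v-\Sigma_f\|=O_P(T^{-1/2})$. With $Q=T^{-1}\sum_tu_tu_t'-\Sigma_u$,
$$S=BS_vB'+\Sigma_u+\widetilde Q,\qquad\widetilde Q=Q-\bar u\bar u'-ES_vE'.$$
Write $\nu=1/(L\sqrt T)$. Lemma B.3 gives $\|E\|_\infty\le C\sqrt{L/T}$, $\|E\|\le C\sqrt{N/T}$, and
$$\max_{i,j}|\widetilde Q_{ij}|\le\frac CL,\qquad \max_i|\widetilde Q_{ii}|\le C\sqrt{\frac NT},\qquad\|\widetilde Q\|\le\frac{CN}{\sqrt T},\qquad\frac{\|\widetilde Q\beta\|_\infty}N\le C\nu .$$

**Step 2. Betas.** We claim that there is a matrix $H$ with $\|H\|+\|H^{-1}\|\le C$ and
$$\|\widehat\beta-BH\|_\infty\le C(\nu+\varrho/N)=C\zeta/\sqrt{TL}.\tag{B.1}$$
For observed factors, $\widehat\beta=B$ and we take $H=I_K$.

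For latent factors, consider one pass of the loop, and suppose $e:=\|\Sigma_u-\Gamma\|_\infty\le\sqrt N$. Write $S-\Gamma=BS_vB'+W$, where $W=\Sigma_u-\Gamma+\widetilde Q$. Then $\|W\|_2\le e+CN/\sqrt T=o(N)$. By Weyl's inequality, the diagonal entries of $D$ lie in $[c,C]$. As in Bai (2003), the eigenvector equation gives
$$\widehat\beta=BH+W\widehat\beta D^{-1}/N,\qquad H=S_vB'\widehat\beta D^{-1}/N.$$
Hence $\|H\|\le C$ and $\|\widehat\beta-\beta H\|/\sqrt N\le C(T^{-1/2}+e/N)$. Since $\widehat\beta'\widehat\beta/N=I_K$, we also get $\|H^{-1}\|\le C$.

Splitting $\widetilde Q\widehat\beta=\widetilde Q\beta H+\widetilde Q(\widehat\beta-\beta H)$ yields
$$\|W\widehat\beta\|_\infty/N\le e\|\widehat\beta\|_\infty/N+C(\nu+e/N).$$
Substituting in the eigenvector equation gives $\|\widehat\beta\|_\infty\le C$, and then
$$\|\widehat\beta-BH\|_\infty+\|W\widehat\beta\|_\infty/N\le C(\nu+e/N).\tag{B.2}$$

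Let $\Pi=\widehat\beta\widehat\beta'/N$. Then $\|\Pi\|_\infty\le C$ and $\widehat\beta D\widehat\beta'=\Pi(S-\Gamma)$, so
$$S-\widehat\beta D\widehat\beta'=\Sigma_u+\widetilde Q+(I-\Pi)(BH-\widehat\beta)H^{-1}S_vB'-\widehat\beta(W\widehat\beta/N)'.$$
By (B.2), the entries of the last two terms are at most $C(\nu+e/N)$ in absolute value. The next value of $e$ is therefore at most
$$C\big(\varrho+\min\{1,\sqrt{N/T}\}\big)+e/3 .$$
The constants are the same in every pass. Initially $e\le C$, so $e$ stays bounded. After $\lceil\log T\rceil$ updates, $e\le C(\varrho+\sqrt{N/T})$. Now (B.2) gives (B.1).

It follows that $\|\widehat\beta-\beta H\|_\infty\le C\sqrt{L/T}$ and $\|\widehat\beta-\beta H\|\le C\sqrt{N/T}$. These imply the opening assertions of the theorem.

**Step 3. Part (a).** Set $\lambda^*=H^{-1}(\lambda+\bar v)$. Then $y(\lambda^*)=\sqrt T\alpha+\xi$, where
$$\xi=\sqrt T\big[\bar u-E(\lambda+\bar v)\big]-\sqrt T(\widehat\beta-BH)\lambda^*.$$
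By Lemma B.3(i), the $i$th entry of the first term is $\sigma_iz_i+O_P(\sqrt{L/T})$, uniformly in $i$. The second term is controlled by (B.1). Demeaned returns do not involve $\alpha$, so neither do $\widehat\beta$, $\lambda^*$ and $\xi$.

**Step 4. Part (b).** By (a), we may replace $\xi_i$ by $\sigma_iz_i$. Partition the funds into $O(L^K)$ deterministic cells, within each of which the $\beta_i$ have diameter at most $1/L$. Within a cell, $f(\widehat\beta_i)$ varies by at most $C/L$. The supremum is therefore at most
$$\frac C{LN}\sum_i|z_i|+\frac1N\sum_{\text{cells }\mathcal C}\Big|\sum_{i\in\mathcal C}\sigma_iz_i\Big|.$$
The covariance matrix of $(\sigma_iz_i)_i$ is $\mathbb E(q_t^2u_tu_t')$, which has bounded spectral norm. So the display has expectation at most $C/L+C\sqrt{L^K/N}=O(1/L)$.

**Step 5. Part (c).** We have
$$\widehat\lambda-\lambda^*=(\widehat\beta'\mathbb M\widehat\beta)^{-1}\widehat\beta'\mathbb M(\alpha+\xi/\sqrt T).\tag{B.3}$$
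Given $(v,u)$, the term in $\alpha$ has mean zero and variance $O(1/N)$ by Assumption A.4(i). Part (b) bounds the term in $\xi$. This proves the first claim.

For a time series $x$, write $|x|_p=(T^{-1}\sum_t\|x_t\|^p)^{1/p}$. Put $\delta_0=T^{-1/2}+N^{-1/2}$. In the latent case,
$$\widehat v_t=\frac{\widehat\beta'\beta}N(v_t-\bar v)+\frac{H'\beta'(u_t-\bar u)}N+\frac{(\widehat\beta-\beta H)'(u_t-\bar u)}N,$$
and $\widehat\beta'\beta/N=H^{-1}+O_P(T^{-1/2})$. The fourth-moment bounds give $|\widehat v-H^{-1}v|_4=O_P(\delta_0)$. This also holds in the observed case. Since $\widehat\lambda=H^{-1}\lambda+O_P(\delta_0)$, we obtain
$$|\widehat q-q|_4=O_P(\delta_0),\qquad\max_i|\widehat u_i-u_i|_4=O_P(\sqrt{L/T}+N^{-1/2}).$$
By Hölder's inequality and Lemma B.3(iii), uniformly in $i$,
$$\big|\widehat\sigma_i-|u_iq|_2\big|\le|\widehat u_i-u_i|_4|\widehat q|_4+|u_i|_4|\widehat q-q|_4=O_P(T^{-1/4}+N^{-3/8}).$$
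This is $O_P(L^{-3/2})$, and so is $\max_i\big||u_iq|_2-\sigma_i\big|$ by the same lemma. $\square$

### B.2 Proof of Theorem A.2

Fix $\epsilon\in(0,1)$. All bounds below hold simultaneously for $k_N\le k\le N$. We write $M,h,\eta$ for $M_k,h_k,\eta_k$, and put $a_i=\sqrt T\alpha_i$. Note that $M\to\infty$ uniformly in $k$, and that
$$M^{12}\le k,\qquad M\le\zeta^{-1}\le\sqrt L .$$
By Lemma B.3(i), $\max_i|z_i|\le C\sqrt L$ and $\sum_iz_i^2\le CN$.

**Step 1. The groups separate every direction.** By Theorem A.1, $\kappa$ and $J$ are bounded. Each $\omega_{gi}$ is a bounded Lipschitz function of $\widehat\beta_i$, with bounded constants. Hence
$$\sum_i\omega_{gi}=N,\qquad\Big|\sum_i\omega_{gi}\xi_i\Big|\le\frac{CN\zeta}{\sqrt L},\qquad\sum_i\omega_{gi}\xi_i^2\le CN,\qquad\max_i|\xi_i|\le C\sqrt L.\tag{B.4}$$

Assign each fund to its nearest lattice point $g$. Then $\|b_i-g\|\le1/16$, so $\chi_{gi}\ge1/2$. Thus at most $N/(8\kappa^2)$ funds are assigned to discarded points.

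For a unit vector $d$, the average of $(d'(b_i-b_j))^2$ over all ordered pairs is $2$. Pairs involving a discarded point contribute at most $2(8\kappa^2)^{-1}\cdot4\kappa^2=1$. So two funds assigned to retained points satisfy $d'(b_i-b_j)\ge1$. Every fund with positive weight in the group of $i$ lies within $3/16$ of $b_i$, and likewise for $j$. The two groups are therefore separated by at least $1/2$ in direction $d$.

Undoing the standardization, for every $\delta\in\mathbb R^K$ there are retained $g,g'$ and a number $x_0$ such that
$$\widehat\beta_i'\delta\le x_0\ \text{ if }\omega_{gi}>0,\qquad\widehat\beta_i'\delta\ge x_0+c\|\delta\|\ \text{ if }\omega_{g'i}>0.\tag{B.5}$$

**Step 2. The sets $\Lambda_k$ contain $\lambda^*$.** Condition on $(v,u)$. This fixes the weights and $\xi$, and leaves the law of $\alpha$ unchanged. By Assumption A.4(i),
$$Y_g(x)=\sum_i\omega_{gi}1\{a_i+\xi_i>x\}$$
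has variance at most $C\mu_g(x)$, where $\mu_g(x)$ is its mean. Lemma B.1 gives $|Y_g(x)-\mu_g(x)|\le C(1+\mu_g(x))^{3/4}$ for all $x$ and $g$.

Define the continuous decreasing function
$$m(x)=N\,\mathbb EF\big((a_1-x)/h\big).$$
We have $N_{g,k}(x,\lambda^*)=\int Y_g(x+hs)\,dF(s)$. By Assumption A.4(ii), its conditional mean is
$$\bar\mu(x)=N^{-1}\sum_i\omega_{gi}\,m(x-\xi_i).$$
Jensen's inequality gives $|N_{g,k}(x,\lambda^*)-\bar\mu(x)|\le C(1+\bar\mu(x))^{3/4}$, for every bandwidth at once.

Since $|F'|,|F''|\le F$, we have $|m'|\le m/h$, $|m''|\le m/h^2$, and $m(x+s)\le e^{|s|/h}m(x)$. A second-order Taylor expansion and (B.4) give
$$|\bar\mu(x)-m(x)|\le Cm(x)\Big(\frac\zeta{h\sqrt L}+\frac1{h^2}\Big)\le\frac{Cm(x)}{M^2L}.$$
Therefore
$$|N_{g,k}(x,\lambda^*)-m(x)|\le C\Big[\frac{m(x)}{M^2L}+(1+m(x))^{3/4}\Big].\tag{B.6}$$
Writing $n=N_{g',k}(x,\lambda^*)$, we get $m(x)\le2n+C$, and then
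$$N_{g,k}(x,\lambda^*)\le n+C\big[n/(M^2L)+(1+n)^{3/4}\big]\le\Theta_k(n).$$
The last inequality uses $M\to\infty$ and $k\to\infty$. Hence $\lambda^*\in\Lambda_k$.

**Step 3. The oracle's discoveries are retained.** Define
$$w=\sup_{\ell\in\Lambda_k}\max_i|y_i(\ell)-y_i(\lambda^*)|.$$
We have $\Psi^{-1}(\tau)\le x_k\le2\sqrt L$ and $1/L\le\zeta/\sqrt L=o(\Delta)$. Theorem A.1(a),(c) and Step 2 therefore give
$$t_i^\circ\ge x_k\ \Longrightarrow\ i\in\mathcal R_k\ \Longrightarrow\ t_i^\circ\ge x_k-2\Delta-w/\sigma_i.\tag{B.7}$$
Also, $t_i^\circ\le-\gamma$ implies $t_i(\lambda^*)\le-\gamma/2$. Thus $n_k\le\max(k,n^\circ)$.

Suppose $k\ge k^\circ\ge k_N$. Since $k^\circ\le n^\circ$, we have $k/n_k\ge k^\circ/n^\circ$, and (B.7) gives $\mathcal R^\circ\subseteq\mathcal R_k$. Taking $k=k^\circ$ shows that $\widehat k\ge k^\circ$. Taking $k=\widehat k$ then proves the second claim of (a).

**Step 4. A shift by $w$ changes $m$ very little.** Let $\ell\in\Lambda_k$ and $\delta=\sqrt T(\ell-\lambda^*)$, so that $y_i(\ell)=y_i(\lambda^*)-\widehat\beta_i'\delta$. With $g,g',x_0$ as in (B.5), monotonicity gives
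$$N_{g,k}(x,\lambda^*)\le N_{g,k}(x-x_0,\ell)\le\Theta_k\big(N_{g',k}(x-x_0,\ell)\big)\le\Theta_k\big(N_{g',k}(x+c\|\delta\|,\lambda^*)\big).$$
Applying (B.6) at both ends,
$$m(x)-m(x+c\|\delta\|)\le C\big[\eta\,m(x)+(m(x)+k)^{4/5}\big].$$
The right side decreases in $x$, and $\max_i|\widehat\beta_i'\delta|\le C\|\delta\|$. Sum over a bounded number of adjacent intervals and take the supremum over $\ell$. This yields
$$m(x)-m(x+w)\le C\big[\eta\,m(x)+(m(x)+k)^{4/5}\big]\qquad\text{for all }x.\tag{B.8}$$
In particular $w<\infty$. Otherwise, letting $x\to-\infty$ would give $N\le C[\eta N+(2N)^{4/5}]$.

It remains to bound $V=|\{i\in\mathcal R_k:\alpha_i\le0\}|$ for every $k\ge k_N$ with $|\mathcal R_k|\ge k$.

**Step 5. The case $w\le M^{-1/4}/\sqrt L$.** Let $\mathcal H=\{i:-\gamma/4\le a_i/\sigma_i\le0\}$. This set is independent of $z$ and does not depend on $k$.

Since $\gamma/\sqrt L\to\infty$, (B.7) shows that every false rejection lies in $\mathcal H$ and has $z_i\ge x_k-o(L^{-1/2})$. Moreover, every member of $\mathcal H$ passes the screen in S3, so $|\mathcal H|\le n_k$.

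A shift of size $o(L^{-1/2})$ changes $\Psi(x_k)$ by a factor $1+o(1)$. Lemma B.2 gives
$$V\le(1+\epsilon+o(1))\,|\mathcal H|\,\tau k/n_k+\epsilon k_N\le(\tau+3\epsilon)|\mathcal R_k|.$$

**Step 6. The case $w>M^{-1/4}/\sqrt L$.** Put $s=\min(1,w/h)$. Then $s>M^{-5/4}/L$, so $\eta/s\le M^{-1/4}$. Define
$$A_-=N\,\mathbb E\Big[F\Big(\frac{a_1-h+w}h\Big)1\{a_1\le h\}\Big],\qquad A_+=N\,\mathbb P(a_1>h),\qquad Z=A_-+A_++k.$$
The logistic function satisfies
$$F(y)-F(y-d)=F(y)\,[1-F(y-d)]\,(1-e^{-d}).$$
Use this with $y=(a_1-h+w)/h$ and $d=w/h$. On $\{a_1\le h\}$ the middle factor is at least $1/2$. Hence $m(h-w)-m(h)\ge sA_-/4$.

Also $m(h-w)\le A_-+A_+$. So (B.8) at $x=h-w$ gives
$$A_-\le C\big(M^{-1/4}Z+Z^{4/5}/s\big).$$
Comparing $Z^{1/5}$ with $M^{1/4}/s$ shows that $Z^{4/5}/s\le M^{-1/4}Z+Ms^{-5}$. Absorbing the multiple of $A_-$ into the left side,
$$A_-\le C\big[M^{-1/4}(A_++k)+Ms^{-5}\big],\qquad Ms^{-5}\le M^{29/4}L^5\le L^9.\tag{B.9}$$

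We now turn these expectations into counts. By (B.7), a false rejection has $-w-h\le a_i\le0$. The integrand in $A_-$ is at least $F(-2)$ on this interval, so
$$N\,\mathbb P(-w-h\le a_1\le0)\le CA_- .$$
Let $\mathcal I_z=\{i:z_i\ge\sqrt L/2\}$. Lemma B.2 gives $|\mathcal I_z|\le2N^{7/8}$. Let $\mathcal I$ be either $\mathcal I_z$ or the set of all funds. Conditionally on $(v,u)$, apply Lemma B.1 to $x\mapsto|\{i\in\mathcal I:x\le a_i\le0\}|$. Its bound is uniform in $x$, so
$$|\{i\in\mathcal I:-w-h\le a_i\le0\}|\le C|\mathcal I|A_-/N+C.\tag{B.10}$$

There are two possibilities.

- *Either $s\ge M^{-2}$ or $k\ge L^{10}$.* Then $Ms^{-5}\le k/M$. Use (B.9), and (B.10) for the set of all funds.
- *Both $s<M^{-2}$ and $k<L^{10}$.* Then $w=sh<\sqrt L/M$. Since $n_k\ge\sqrt N$, we have $x_k\ge0.9\sqrt L$. By (B.7), every false rejection lies in $\mathcal I_z$. Use (B.9), (B.10) for $\mathcal I_z$, and $N^{-1/8}L^9\to0$.

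In both, $V\le CM^{-1/4}(A_++k)$.

Finally, $a_i>h$ implies $t_i^\circ\ge2\sqrt L$, and hence $i\in\mathcal R_k$. Lemma B.1 applied to $x\mapsto|\{i:a_i>x\}|$ gives $|\mathcal R_k|\ge A_+/2-C$. Together with $|\mathcal R_k|\ge k$, this gives
$$V/|\mathcal R_k|\le CM^{-1/4}\to0 .$$
Steps 5 and 6, applied at $k=\widehat k$, prove the first claim of (a).

**Step 7. Parts (b)–(d).** If $k^\circ\to\infty$ in probability, choose $k_N\to\infty$ with $\mathbb P(k^\circ\ge k_N)\to1$ and apply (a). The FDR bound follows because $\mathrm{FDP}\le1$. With probability tending to one, every $i\in\mathcal H_+$ has $t_i^\circ\ge2\sqrt L$, hence $\Psi(t_i^\circ)\le\tau/N$, and so belongs to $\mathcal R^\circ$. This proves (b). Part (c) is immediate from (a).

For (d), let $\zeta'=\zeta+\sqrt{TL/N}\to0$. Theorem A.1(a),(c) give
$$\max_i|y_i(\widehat\lambda)-a_i-\sigma_iz_i|=O_P(\zeta'/\sqrt L).$$
Steps 3 and 5 then apply with $\widehat\lambda$ in place of $\lambda^*$ and $w=0$. They do not use Assumption A.4(ii). $\square$

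### B.3 Proof of Theorem A.3

Pass to a subsequence on which the ratio in question is bounded below. Then $T\ge cN/L$. In all models below, $v_t\sim\mathcal N(0,1)$ and $u_t\sim\mathcal N(0,\Sigma_u)$ are independent, with $\|\Sigma_u-I\|_\infty\le1/2$. Assumptions A.2(i) and A.3 therefore hold.

**Step 1. A tail count.** Suppose $\Sigma_u=I$ and $\lambda=1$. Then $\sigma_i^2=2$. Given $v$, the $z_i$ are independent centered normals with a common variance $1+O_P(T^{-1/2})$.

Fix $b,c_0>0$. Let $k=\lceil b\sqrt N\rceil$ and $x=\Psi^{-1}(\tau k/N)$. Then $x/\sqrt L\to1$, so $\Psi(x-c_0/\sqrt L)/\Psi(x)\to e^{c_0}$. If $\mathcal S$ is independent of $(v,u)$ and $|\mathcal S|/N\to\pi>0$ in probability, Chebyshev's inequality gives
$$|\{i\in\mathcal S:z_i\ge x-c_0/\sqrt L\}|=(\pi e^{c_0}+o_P(1))\,\tau k.\tag{B.11}$$

**Step 2. Two models for (a).** Let $\beta_i$ alternate between $1$ and $2$. Let $s_i$ be i.i.d. Bernoulli$(N^{-1/2})$, and put $d=\varrho/(10N)$. Both models have $\lambda=1$.

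- Model 1 has alphas $s_i+d$, loadings $\beta$, and $\Sigma_u=I$.
- Model 0 has alphas $s_i$, loadings $\beta+d1_N$, and $\Sigma_u=I+\beta\beta'-(\beta+d1_N)(\beta+d1_N)'$.

In Model 0, $\|\Sigma_u-I\|_\infty\le5Nd=\varrho/2$. Both models satisfy Assumptions A.1–A.4. Given $s$, their returns are Gaussian with equal means and covariances. So the data have the same law.

Choose $c_0>0$ with $d\sqrt{T/2}\ge c_0/\sqrt L$, and set $\pi=1$.

**Step 3. Two models for (b).** Keep $\beta$, take $\Sigma_u=I$, let $f_t=v_t$ be observed, and put $d=N^{-1/2}$. Choose $c_0>0$ with $d\sqrt{T/2}\ge c_0/\sqrt L$. Then choose $p\in(0,1)$ so that $\pi=1-p$ satisfies $\pi e^{c_0}>1$. Let the $s_i\in\{-1,0,1\}$ be independent with $\mathbb P(s_i=1)=N^{-1/2}$.

- Model 1 has $\mathbb P(s_i=-1)=p+\beta_id$, alphas $s_i+\beta_id$, and $\lambda=1$.
- Model 0 has $\mathbb P(s_i=-1)=p$, alphas $s_i$, and $\lambda=1+d$.

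In both models every alpha has mean $N^{-1/2}-p$, and the data are the same function of $(s,v,u)$. The likelihood ratio of $s$ satisfies
$$\mathbb E_1(d\mathbb P_0/d\mathbb P_1)^2\le(1+Cd^2)^N\le C .$$
By the Cauchy–Schwarz inequality, events whose probability tends to zero in Model 1 do so in Model 0.

**Step 4. Contradiction.** In all four models, $(1+o_P(1))\sqrt N$ funds have $s_i=1$. The oracle rejects all of them with probability tending to one, so $k^\circ\to\infty$.

In Model 1, each fund with $s_i=0$ has $\sqrt T\alpha_i/\sigma_i\ge c_0/\sqrt L$. By (B.11), the number of funds with $\alpha_i>0$ and $t_i^\circ\ge x$ is at least
$$(1+\pi e^{c_0}\tau b-o_P(1))\sqrt N .$$
Since $\pi e^{c_0}>1$, we can choose $b>1/(1-\tau)$ with $1+\pi e^{c_0}\tau b>b$. The oracle then makes at least $b\sqrt N$ true discoveries with probability tending to one.

Fix $b'\in(1/(1-\tau),b)$. An oracle-efficient procedure rejects at least $b'\sqrt N$ funds with probability tending to one in Model 1, and therefore also in Model 0. But Model 0 has only $(1+o_P(1))\sqrt N$ positive alphas. There, $\liminf\mathrm{FDR}\ge1-1/b'>\tau$ along the subsequence. $\square$

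### B.4 Proof of Theorem A.4

Use the Gaussian model above with $\Sigma_u=I$, $\lambda=1$, and $f_t=v_t$ observed. Let $\beta_i$ alternate between $-1$ and $1$. Let the alphas be i.i.d., equal to $-1$ with probability $1/2$, to $1$ with probability $N^{-1/2}$, and to $0$ otherwise. As before, $k^\circ\to\infty$.

Put $\delta=\sqrt T(\widehat\lambda-\lambda^*)$. By (B.3), given $(v,u)$ it is a constant plus a sum of independent terms of size $O(\sqrt T/N)$, with total variance of order $T/N$. The Berry–Esseen theorem gives, for each fixed $A$,
$$\mathbb P(|\delta|\le A/\sqrt L)\le CA\sqrt{N/(TL)}+o(1)\to0 .$$

Apply (B.11) to both sets $\{i:\alpha_i=0,\ \beta_i=\pm1\}$, with $\pi=1/4$ and $c_0$ so large that $\tau e^{c_0}>4$. In the set whose beta has sign opposite to $\delta$, we have $t_i(\widehat\lambda)\ge(\xi_i+|\delta|/2)/\widehat\sigma_i$. By Theorem A.1, with probability tending to one, $z_i\ge x-c_0/\sqrt L$ implies $t_i(\widehat\lambda)\ge x$ throughout this set.

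So for every fixed $b$, B-H rejects at least $b\sqrt N$ funds with probability tending to one. Only $(1+o_P(1))\sqrt N$ alphas are positive. Hence $\mathrm{FDP}\to1$ in probability. $\square$

### B.5 Technical Lemmas

**Lemma B.1.** *Let $Y(x)$ be a bounded, nonnegative, nonincreasing random function with mean $\mu(x)$ and variance at most $C_0\mu(x)$. For any $A>0$, with probability at least $1-64C_0/A^2$,*
$$|Y(x)-\mu(x)|\le(A+15)(1+\mu(x))^{3/4}\qquad\text{for all }x.$$

*Proof.* For $j\ge1$, let $I_j=\{x:j^4\le1+\mu(x)<(j+1)^4\}$. If this interval is nonempty, the supremum and infimum of $Y$ on it are limits of $Y$ along deterministic sequences. Each therefore has mean in $[j^4-1,(j+1)^4-1]$ and variance at most $16C_0j^4$.

By Chebyshev's inequality, each lies within $Aj^3$ of its mean, except with probability $16C_0/(A^2j^2)$. Sum over $j$ and use $(j+1)^4-j^4\le15j^3$. $\square$

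The next two lemmas hold under Assumptions A.1–A.3 and share a truncation. Put
$$U_{it}=|u_{it}|(1+\|v_t\|),\qquad\theta=\sqrt T/L^3,\qquad\mathcal E_t=\{\max_iU_{it}\le\theta\}.$$
By Assumption A.3(ii), $\mathbb P(\bigcap_t\mathcal E_t)\to1$. Independence then gives $\mathbb P(\mathcal E_t^c)=o(1/T)$. Since $\mathbb E(u_{it}^2|v_t)\le C$, Hölder's inequality gives
$$\mathbb EU_{it}^3\le\big[\mathbb Eu_{it}^2(1+\|v_t\|)^{18/5}\big]^{5/6}\big[\mathbb Eu_{it}^8\big]^{1/6}\le C.$$
Consequently,
$$\mathbb EU_{it}1_{\mathcal E_t^c}\le CT^{-2/3},\qquad\mathbb EU_{it}^21_{\mathcal E_t^c}\le CT^{-1/3}.\tag{B.12}$$

The following is a variant of the tail-count bounds of Liu and Shao (2014). We prove it under our assumptions.

**Lemma B.2.** *Let $\epsilon>0$ and $k_N\to\infty$, and let $\mathcal H\subseteq\{1,\dots,N\}$ be independent of $z$. With probability tending to one,*
$$|\{i\in\mathcal H:z_i\ge x\}|\le(1+\epsilon)|\mathcal H|\Psi(x)+\epsilon k_N\qquad\text{for all }x.$$

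*Proof.* Our bounds are uniform in $\mathcal H$, so take it to be deterministic. Let $\widetilde z_i$ be $\sum_tu_{it}q_t1_{\mathcal E_t}$, centered and scaled to unit variance. By (B.12), on $\bigcap_t\mathcal E_t$,
$$z_i=(1+O(T^{-1/3}))\widetilde z_i+O(T^{-1/6}).$$
For $|x|\le2\sqrt L$, this moves the threshold by $o(L^{-1/2})$, which changes $\Psi(x)$ by a factor $1+o(1)$. Larger $x$ follow by monotonicity, and the claim is trivial for smaller $x$. It thus suffices to treat $\widetilde z$.

The correlation matrix $R$ of $\widetilde z$ has bounded spectral norm, because $\mathrm{Cov}(u_tq_t1_{\mathcal E_t})\preceq\mathbb E(q_t^2u_tu_t')$. Let $G\sim\mathcal N(0,R)$, and let $c_j$ be the normalized Hermite coefficients of $1\{\cdot\ge y\}$. Schur's inequality gives $\|R^{\circ j}\|_2\le\|R\|_2$ for the entrywise powers of $R$. Hence
$$\mathrm{Var}\Big(\sum_{i\in\mathcal H}1\{G_i\ge y\}\Big)=\sum_{j\ge1}c_j^2\,1_{\mathcal H}'R^{\circ j}1_{\mathcal H}\le C|\mathcal H|\Psi(y).\tag{B.13}$$

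We use Theorem 1.1 of Zaitsev (1987) in the following form. Let $X$ be a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $b$. Let $X'$ be centered Gaussian with the same covariance. For every Borel set $A$ with $e$-neighborhood $A^e$,
$$\mathbb P(X\in A)\le\mathbb P(X'\in A^e)+C_d\exp\{-e/(C_db)\},$$
and the same holds with $X$ and $X'$ exchanged.

Apply this to single coordinates and to pairs of coordinates of $\widetilde z$. Here $b=C/L^3$. Taking $e=C'/L^2$ with $C'$ large makes the error at most $N^{-2}$. For $|x|\le2\sqrt L$, we have $\Psi(x\pm e)=\Psi(x)(1+O(L^{-3/2}))$.

Write $Y(x)=|\{i\in\mathcal H:\widetilde z_i\ge x\}|$ and $\mu(x)=|\mathcal H|\Psi(x)$. Bounding $\mathbb EY$ from below, and $\mathbb EY^2$ from above through (B.13), gives
$$\mathbb E(Y(x)-\mu(x))^2\le C\big[L^{-3/2}\mu(x)^2+\mu(x)+1\big].$$

Let $\mu_j=(1+\epsilon)^j\epsilon k_N$ for $j\ge0$. There are $O(L)$ indices with $\mu_j\le|\mathcal H|/(1+\epsilon)$. For these, define $x_j$ by $\mu(x_j)=\mu_j$, and note that $|x_j|\le2\sqrt L$. By Chebyshev's inequality, $Y(x_j)\le(1+\epsilon)\mu_j$ for all of them, except with probability $O(L^{-1/2}+1/k_N)$.

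For any $x$, take the least $j$ with $\mu_j\ge\mu(x)$. By monotonicity, or by $Y\le|\mathcal H|$ if $j$ lies beyond the grid,
$$Y(x)\le(1+\epsilon)\mu_j\le(1+\epsilon)^2\mu(x)+(1+\epsilon)\epsilon k_N .$$
Since $\epsilon$ is arbitrary, the lemma follows. $\square$

**Lemma B.3.** *Let $Q=T^{-1}\sum_tu_tu_t'-\Sigma_u$ and $p_i=T^{-1}\sum_tu_{it}(1,v_t')'$.*

*(i) $\max_i\|p_i\|=O_P(\sqrt{L/T})$ and $\sum_i\|p_i\|^2=O_P(N/T)$.*

*(ii) $\max_{i,j}|Q_{ij}|=O_P(1/L)$, $\max_i|Q_{ii}|=O_P(\sqrt{N/T})$, $\|Q\|=O_P(N/\sqrt T)$, and $\|Q\beta\|_\infty/N=O_P(N^{-1/8}T^{-1/2})$.*

*(iii) $\max_i|T^{-1}\sum_tu_{it}^2q_t^2-\sigma_i^2|=O_P(L^{-3/2})$ and $\max_iT^{-1}\sum_tu_{it}^4=O_P(\min\{\sqrt N,T\})$.*

*Proof.* Consider $O(N^2)$ averages of i.i.d. terms that are bounded by $b$ and have variance at most $s^2$. By Bernstein's inequality, the largest deviation from the mean is $O_P(s\sqrt{L/T}+bL/T)$.

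Apply this after multiplying each term by $1_{\mathcal E_t}$. Up to constants, $(b,s^2)$ equals

- $(\theta,1)$ for the coordinates of $u_{it}(1,v_t')'$,
- $(\theta^2,1)$ for $u_{it}u_{jt}$,
- $(\theta^2,\theta)$ for $u_{it}^2q_t^2$.

By (B.12), the truncation biases are $O(T^{-2/3})$, $O(T^{-1/3})$ and $O(T^{-1/3})$. This gives the first claim in each part.

The bounds on $\sum_i\|p_i\|^2$, on $\|Q\|^2$, and on $\max_iQ_{ii}^2\le\sum_iQ_{ii}^2$ follow by taking expectations.

Row $i$ of $Q\beta/\sqrt N$ is the centered average of $u_{it}u_t'\beta/\sqrt N$. By Hölder's inequality, this variable has a bounded moment of order $8/3$. Rosenthal's inequality and a union bound show that the largest row is $O_P(N^{3/8}T^{-1/2})$.

Finally, $\mathbb E\sum_i(T^{-1}\sum_tu_{it}^4)^2\le CN$. On $\bigcap_t\mathcal E_t$, we also have $\max_iT^{-1}\sum_tu_{it}^4\le\theta^2\max_iT^{-1}\sum_tu_{it}^2=O_P(T)$. $\square$
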